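# Global Convergence of Decentralized Low-Rank Fine-Tuning on Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized Low-Rank Adaptation (LoRA), neighboring clients average the two factors of a rank-$r$ adapter separately. Existing guarantees bound a gradient with respect to the averaged factors, and they deteriorate with the spectral gap. They leave open whether factor averaging finds the right model. For full gradients and one local step per round, we show that the answer depends on spare rank.

Let the target update have rank $s$. If $2\le r\le s+1$, the factors can wind around a ring of clients and stay trapped, with an error that is independent of the step size on a suitably long ring. Trapping also occurs from the standard shared initialization. In contrast, let the losses be heterogeneous with condition number $\kappa$, and include the usual balancing term. If $r\ge C_0\kappa^2s$, then from almost every initialization the clients' average loss plus a disagreement penalty converges to at most the loss of the best shared rank-$s$ adapter. Neither the rank nor the step size depends on the size or spectral gap of the network. A version without balancing holds for bounded adapters. For the isotropic squared loss, the exact threshold is $r\ge s+2$.

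## 1 Introduction

LoRA [1] fine-tunes a pretrained weight matrix by learning an update $BA$ with a small inner dimension $r$. Small factors are cheap to transmit, which makes LoRA attractive when the data are spread over clients with no server. Ghiasvand, Alizadeh and Pedarsani [2] proposed Dec-LoRA for this setting. Each client trains its own factors and then averages each factor with its neighbors.

The product of the averages is not the average of the products [3], and two clients can hold the same model in incompatible factorizations. For this reason, [2] identifies stationarity of the average product as the desired guarantee but proves a surrogate for it. Later methods refactor averaged products [4], alternate between the factors [5], rotate the factors before averaging [6], or keep a single traveling model [7]. We ask when separate averaging is already enough, on every network and with one fixed step size.

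Our contributions are as follows. **(1)** With balancing, rank $O(\kappa^2s)$ suffices to compete with every shared rank-$s$ adapter, under arbitrary heterogeneity and on any connected network. This is the order required by the centralized theory [8]. **(2)** Without balancing, a network-independent rank still suffices under the bounded-adapter assumption of [2]. **(3)** For the isotropic squared loss, two spare ranks suffice. **(4)** One spare rank does not, and unmodified Dec-LoRA can fail from its standard initialization on a problem that each client would solve alone.

## 2 Preliminaries

### 2.1 Low-Rank Adaptation

We absorb the pretrained weights into the loss. For $B\in\mathbb R^{d_1\times r}$ and $A\in\mathbb R^{r\times d_2}$, write
$$Z=\begin{bmatrix}B\\A^\top\end{bmatrix},\qquad W=BA,\qquad D=B^\top B-AA^\top,\qquad X=ZZ^\top .$$
The upper right block of $X$ is $X_{12}=W$, and
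$$4\|W\|^2+\|D\|^2=\|X\|^2\ge \|Z\|^4/r.\tag{1}$$

### 2.2 Decentralized Fine-Tuning via LoRA

Client $i\in\{1,\dots,n\}$ holds a loss $f_i$ and factors $Z_i$. The global loss is $f=\frac1n\sum_if_i$. Communication is described by a mixing matrix $Q=[q_{ij}]$.

### 2.3 Notation

The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $e_l$ is a standard basis vector. Bold letters denote tuples such as $\mathbf Z=(Z_1,\dots,Z_n)$, on which $n\times n$ matrices act through the client index. For a step size $\eta$, put
$$\mathcal L_0=\frac{I-Q}\eta,\qquad \mathcal D(\mathbf Z)=\langle\mathbf Z,\mathcal L_0\mathbf Z\rangle=\frac1\eta\sum_{i<j}q_{ij}\|Z_i-Z_j\|^2 .$$
We also write $\widehat G=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}$ and $J=\operatorname{diag}(I_{d_1},-I_{d_2})$.

## 3 Algorithm

For $\gamma\ge0$, the local objective and its gradient are
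$$F_i(Z)=f_i(W)+\frac\gamma8\|D\|^2,\qquad \nabla F_i(Z)=\widehat{\nabla f_i(W)}\,Z+\frac\gamma2JZD .$$
The balancing term is standard [9, 10]. It needs no communication and leaves the optimal products unchanged. We treat both orders of adapting and combining:
$$Z_i^{t+1}=\sum_jq_{ij}\big(Z_j^t-\eta\nabla F_j(Z_j^t)\big),\tag{ATC}$$
$$Z_i^{t+1}=\sum_jq_{ij}Z_j^t-\eta\nabla F_i(Z_i^t).\tag{CTA}$$
For $\gamma=0$, these are Dec-LoRA [2] and its variant DLoRA [4], with full gradients and one local step.

Both can be written as $\mathbf Z^{t+1}=\mathbf Z^t-\eta\mathcal P\nabla\Phi(\mathbf Z^t)$, where
$$\Phi(\mathbf Z)=\sum_iF_i(Z_i)+\tfrac12\langle\mathbf Z,\mathcal L\mathbf Z\rangle .$$
For CTA, $(\mathcal P,\mathcal L)=(I,\mathcal L_0)$, as in [11]. For ATC, $(\mathcal P,\mathcal L)=(Q,(Q^{-1}-I)/\eta)$. A *second-order point* satisfies $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$. Results apply to both orders unless stated otherwise.

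## 4 Convergence Analysis

The quantity sought in [2] is $\|\nabla f(\bar W)\|^2$, where $\bar W=\frac1n\sum_iB_iA_i$. The quantity bounded there is the factor gradient at the averages $(\bar B,\bar A)$. The following example separates them.

Let $f_i(W)=\frac12\|W-xy^\top\|^2$ for unit vectors $x,y$, and let $r=2$. On a long ring, the eigenvalue $\nu$ of $\mathcal L$ on the first Fourier mode lies in $(0,1)$. With $u_i=(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n)^\top$, the factors
$$B_i=\sqrt{1-\nu}\;xu_i^\top,\qquad A_i=\sqrt{1-\nu}\;u_iy^\top$$
form a fixed point. Here $\bar B=0$ and $\bar A=0$, so the surrogate vanishes, while $\|\nabla f(\bar W)\|=\nu$. We determine when such twisted states can trap the algorithm.

**Assumption 4.1.** Each $f_i$ is real analytic and $L$-smooth, with $\|\nabla f_i(0)\|\le G_0$. There is $\mu>0$ such that, for all $W,W'$ of rank at most $r$,
$$f_i(W')\ge f_i(W)+\langle\nabla f_i(W),W'-W\rangle+\tfrac\mu2\|W'-W\|^2 .$$
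We put $\kappa=L/\mu$.

**Assumption 4.2.** The matrix $Q$ is symmetric and doubly stochastic, its graph is connected, and $Q\succeq I/3$.

The Erdős–Rényi mixing matrix of [2] satisfies the last condition. Any mixing matrix does so after replacing $Q$ by $(2I+Q)/3$. The condition gives
$$\mathcal L_0\preceq\mathcal L\preceq3\mathcal L_0.\tag{2}$$
Both assumptions hold throughout. A trajectory is *$R$-bounded* if $\|Z_i^t\|\le R$ for all $i,t$. This is the bounded-adapter assumption of [2].

**Lemma 4.3.** For each $R$ there is $\eta_0=\eta_0(R,L,\mu,\gamma,G_0,r)\in(0,1]$ such that the following hold for $\eta\le\eta_0$.

(a) A step whose two endpoints satisfy $\max_i\|Z_i\|\le R$ decreases $\Phi$ by at least $\|\mathbf Z^{t+1}-\mathbf Z^t\|^2/(2\eta)$. Every $R$-bounded trajectory converges to a critical point of $\Phi$.

(b) Outside a Lebesgue-null set of initial tuples, this limit is a second-order point.

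(c) If $\gamma>0$ and $R\ge R_0(\mu,\gamma,G_0,r)$, every trajectory with $\max_i\|Z_i^0\|\le R$ is $R$-bounded.

Part (b) covers the standard initialization after an arbitrarily small perturbation with a density. It also covers clients that draw unrelated starting points. We now state the main result.

**Theorem 4.4.** There is an absolute constant $C_0$ with the following property. Let $W^\circ$ have rank $s$, where $1\le s\le r$, and let $\mathbf Z$ be a second-order point. Suppose that either

(i) $\gamma=\mu$ and $r\ge C_0\kappa^2s$, or

(ii) $\gamma=0$, $\max_i\|Z_i\|\le R$, and $r\ge C_0\big(1+\kappa R^2/\sigma_s(W^\circ)\big)$.

Then, for any $n$, $Q$ and $\eta>0$,
$$\frac1n\sum_if_i(B_iA_i)+\frac1{4n}\mathcal D(\mathbf Z)\le f(W^\circ).\tag{3}$$

Case (i) places no condition on the adapter norms, the singular values of $W^\circ$, or the similarity of the clients.

**Corollary 4.5.** Suppose $\nabla f(M)=0$, and that $\gamma$ and $r$ satisfy (i) or (ii) for $W^\circ=M$. Put $\zeta^2=\frac1n\sum_i\|\nabla f_i(M)\|^2$ and $\beta=\lambda_2(Q)$, and let $\eta\le\eta_0$. Outside a null set of initializations, every $R$-bounded trajectory converges, and its limit satisfies
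$$\|\nabla f(\bar W)\|^2\le\frac{L^2}n\sum_i\|W_i-M\|^2\le\frac{4\kappa^2\zeta^2}{1+(1-\beta)/(2\eta\mu R^2)} .$$
If $\zeta=0$, the limit has $Z_1=\dots=Z_n$ and $\bar B\bar A=\bar W=M$.

For the isotropic loss we obtain the exact rank.

**Theorem 4.6.** Let $f_i(W)=\frac12\|W-M\|^2$, where $\operatorname{rank}M=s$ and $r\ge s+2$. Every second-order point has $Z_1=\dots=Z_n$ and $W_i=M$ in each of these cases:

(i) CTA, with any $\gamma\ge0$ and any $\eta>0$;

(ii) ATC, with $\gamma=1$, $\max_i\|Z_i\|\le R$, and $\eta\le\eta_1(R,M)$.

The next two theorems concern the ring with $q_{ii}=2/3$ and $q_{i,i\pm1}=1/6$.

**Theorem 4.7.** Suppose $\nabla f_i(M)=0$ for all $i$, where $\operatorname{rank}M=s$ and $\max\{s,2\}\le r\le s+1$. Let $\gamma\ge0$, $R^2>2\|M\|_*$, $\eta\le\eta_0$, and $n\ge C(M,\mu,R)/\sqrt\eta$. There is a nonempty open set of initial tuples, with $\max_i\|Z_i^0\|<R$, from which every $R$-bounded trajectory has a limit satisfying
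$$\max_{i,j}\|Z_i-Z_j\|^2\ge\sigma_s(M),\qquad\Big\|\frac1n\sum_i\nabla f_i(W_i)\Big\|\ge\frac{\sigma_s(M)}{12\|M\|\,\eta n^2}.\tag{4}$$

For $n=\lceil C/\sqrt\eta\rceil$, the error stays bounded below as $\eta\to0$. For the isotropic loss, the averaged gradient in (4) equals $\nabla f(\bar W)$.

**Theorem 4.8.** Let $d_2\ge3$ and $\delta>0$. There are strongly convex least-squares losses $f_\theta$, $\theta\in\mathbb R/2\pi\mathbb Z$, with a common rank-one minimizer and the following property. Give client $i$ the loss $f_{2\pi i/n}$. Run ATC with $\gamma=0$ and $r=2$ from $B_i=0$ and $A_i=A_0$, where $A_0$ has i.i.d. centered Gaussian entries. For every sufficiently small $\eta$ and every $n\ge n_0(\eta)$, with probability at least $1-\delta$, the trajectory is bounded and its limit satisfies (4). On the same event, each client would converge to the minimizer without communication.

**Remark 4.9.** Take the isotropic loss and $r\ge2$, with CTA and $\gamma>0$, or with ATC and $\gamma=1$. Fix a large $R$ and then a small $\eta$. By Lemma 4.3 and Theorems 4.6 and 4.7, exact convergence holds on every admissible network, from almost every initialization with $\max_i\|Z_i^0\|\le R$, **if and only if $r\ge s+2$**.

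### 4.1 Proof Steps

We test the optimality conditions by applying the same vector fields at every client. A Lipschitz bound on a field controls its cost edge by edge, so the spectral gap never enters. For maps $V,Y_1,\dots,Y_N$ from factors to factors, define
$$\Gamma=VZ^\top+ZV^\top+\sum_aY_aY_a^\top,\qquad\Xi_a=Y_aZ^\top+ZY_a^\top .$$
Call the maps *$\delta$-slow* on a set if, for all $Z,Z'$ in it,
$$\|V(Z)-V(Z')\|\le\delta\|Z-Z'\|,\qquad\sum_a\|Y_a(Z)-Y_a(Z')\|^2\le\delta\|Z-Z'\|^2 .$$
The next two lemmas supply such maps. They are proved in Appendix B, together with Lemma 4.3 and Theorems 4.6–4.8.

**Lemma 4.10.** There is an absolute constant $C_1$ with the following property. Let $X^\circ\succeq0$ have rank $s$, where $1\le s\le r/4$, and put $\varepsilon=\sqrt{s/r}$. There are globally $C_1\varepsilon$-slow maps such that, for every $Z$,
$$\Gamma(Z)=X^\circ,\qquad\sum_a\|\Xi_a(Z)\|^2\le C_1\varepsilon\|ZZ^\top-X^\circ\|^2 .$$

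**Lemma 4.11.** Let $W^\circ$ have rank $s\ge1$, and put $\vartheta=R^2/(r\sigma_s(W^\circ))$. On $\{\|Z\|\le R\}$ there are $(1/r+4\vartheta)$-slow maps such that
$$\Gamma_{12}=W^\circ,\qquad\sum_a\|(\Xi_a)_{12}\|^2\le2\vartheta\|W-W^\circ\|^2 .$$

**Proof of Theorem 4.4.** By (1), $F_i(Z)=\varphi_i(ZZ^\top)$, where
$$\varphi_i(X)=f_i(X_{12})-\tfrac\gamma2\|X_{12}\|^2+\tfrac\gamma8\|X\|^2 .$$
Take $\delta$-slow maps with $\delta\le1/16$, and evaluate them at the $Z_i$ to obtain tuples $\mathbf V$ and $\mathbf Y_a$. Second-order optimality gives
$$\langle\nabla\Phi,\mathbf V-\mathbf Z/2\rangle+\tfrac12\sum_a\nabla^2\Phi[\mathbf Y_a,\mathbf Y_a]\ge0 .$$
By (2) and Cauchy–Schwarz, the terms involving $\mathcal L$ sum to at most
$$\big(-\tfrac12+\sqrt3\,\delta+\tfrac32\delta\big)\langle\mathbf Z,\mathcal L\mathbf Z\rangle\le-\tfrac14\mathcal D(\mathbf Z).$$
Applying the chain rule to the other terms yields
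$$\tfrac14\mathcal D(\mathbf Z)\le\sum_i\Big(\langle\nabla\varphi_i(X_i),\Gamma(Z_i)-X_i\rangle+\tfrac12\sum_a\nabla^2\varphi_i(X_i)[\Xi_a(Z_i),\Xi_a(Z_i)]\Big).\tag{5}$$

In case (i), let $X^\circ$ come from a balanced rank-$s$ factorization of $W^\circ$, so that $\varphi_i(X^\circ)=f_i(W^\circ)$. On symmetric matrices, $\nabla^2\varphi_i\preceq(L/2)I$. Assumption 4.1 gives
$$\langle\nabla\varphi_i(X_i),X^\circ-X_i\rangle\le f_i(W^\circ)-F_i(Z_i)-\tfrac\mu8\|X_i-X^\circ\|^2 .$$
Choose $C_0\ge4$ so that $C_1\varepsilon\le1/(16\kappa)$, and use Lemma 4.10. The Hessian term of client $i$ in (5) is at most $\frac L4C_1\varepsilon\|X_i-X^\circ\|^2$, which the negative term absorbs. Since $F_i(Z_i)\ge f_i(W_i)$, this proves (3).

In case (ii), take $C_0\ge64$. Lemma 4.11 and (5) give
$$\tfrac14\mathcal D(\mathbf Z)\le\sum_i\Big(\langle\nabla f_i(W_i),W^\circ-W_i\rangle+L\vartheta\|W_i-W^\circ\|^2\Big).\tag{6}$$
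As $L\vartheta\le\mu/2$, Assumption 4.1 proves (3). ∎

**Remark 4.12.** Inequality (6) uses no convexity. It is a weight-space stationarity condition for arbitrary $L$-smooth $C^2$ losses, valid when $r\ge64(1+R^2/\sigma_s(W^\circ))$.

**Proof of Corollary 4.5.** By Lemma 4.3, the limit satisfies (3). Put $E_i=W_i-M$ and $G_i=\nabla f_i(M)$. Then
$$\langle\mathbf G,\mathbf E\rangle+\tfrac\mu2\|\mathbf E\|^2+\tfrac14\mathcal D(\mathbf Z)\le0,$$
which settles the case $\zeta=0$. In general, $\|W_i-W_j\|\le R\|Z_i-Z_j\|$. With $\mathcal K=\mu I+\mathcal L_0/(2R^2)$, we obtain $\frac12\langle\mathbf E,\mathcal K\mathbf E\rangle\le-\langle\mathbf G,\mathbf E\rangle$. Cauchy–Schwarz and $\sum_iG_i=0$ give
$$\mu\|\mathbf E\|^2\le4\langle\mathbf G,\mathcal K^{-1}\mathbf G\rangle\le\frac{4n\zeta^2}{\mu+(1-\beta)/(2\eta R^2)} .$$
Finally, $\|\nabla f(\bar W)\|\le L\|\bar W-M\|$. ∎

## 5 Conclusion

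Averaging the factors separately can create a topological trap, and spare rank removes it. The amount of spare rank needed is independent of the network: a factor $O(\kappa^2)$ for heterogeneous losses with balancing, and exactly two additional ranks for the isotropic loss.

## Appendix A: Related Work

### A.1 Theory of LoRA

The decentralized analyses in [2, 4, 5] concern stationarity in the factors and have constants that depend on the network. For a single client, [12, 13] obtain stationarity rates without bounded adapters. *We study the quality of the limiting model, under a curvature assumption that those stationarity results do not need.*

### A.2 Low-Rank Optimization

For centralized symmetric factorization, Zhang [8] excludes spurious minima when $r\ge s$ and $r>(\kappa-1)^2s/4$, and shows that quadratic dependence on $\kappa$ is necessary. The reduction to the symmetric case by balancing comes from [9, 10]. Zhu et al. [14] prove global optimality for distributed factorization when only one factor is shared. In that setting every critical point is in consensus, so twisted states cannot arise. The general second-order guarantees in [15] use step sizes that depend on the network. *Here both factors are shared, and the step size is fixed before the network is chosen.*

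### A.3 Synchronization

Twisted states are classical for coupled oscillators [16], and Markdahl [17] traces them to noncontractible loops. Theorem 4.7 adapts that mechanism. Following the result for spheres in [18], McRae and Boumal [19] prove that $s\times r$ matrices with orthonormal rows synchronize on every connected graph when $r\ge s+2$. This is the closest earlier result, and our test directions are modeled on theirs. *LoRA factors are unconstrained, have a noncompact symmetry group, and are driven by different losses. Lemma 4.10 and the convex function in Appendix B.4 address these differences.*

## Appendix B: Convergence Analysis

### B.1 Proof of Lemma 4.3

On $\{\|Z\|\le R\}$, the first two derivatives of $F_i$ are bounded in terms of $R,L,\gamma,G_0$. Choose $\eta_0$ so that $\eta\|\nabla^2F_i\|_2\le1/4$ there.

(a) On the product of these balls, $\eta\nabla^2\Phi\preceq\mathcal P^{-1}$ for both orders. Taylor's theorem and $\mathcal P^{-1}\succeq I$ give the decrease. Moreover, $\|\mathbf Z^{t+1}-\mathbf Z^t\|\ge\eta\|\nabla\Phi(\mathbf Z^t)\|/3$.

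By [20, Theorem 3.2], a bounded sequence converges if an analytic function decreases at each step by at least a fixed multiple of gradient norm times step length, and is unchanged only on steps of length zero. These conditions hold here, and the lower bound on the step makes the limit critical.

(b) We follow [21]. Let $\mathcal H=\operatorname{diag}(\nabla^2F_i)$. The Jacobian of the iteration is $Q(I-\eta\mathcal H)$ or $Q-\eta\mathcal H$, so it is invertible on the product of balls. It also equals $I-\eta\mathcal P\nabla^2\Phi$. At a critical point that is not second-order, it therefore has an eigenvalue greater than one.

By the center-stable manifold theorem, the points whose orbits remain in a small neighborhood of this point form a null set. Countably many such neighborhoods cover all such critical points. Preimages of null sets under a local diffeomorphism are null, which proves (b).

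(c) Assumption 4.1 gives
$$\langle\nabla F_i(Z),Z\rangle\ge2\mu\|W\|^2-2G_0\|W\|+\tfrac\gamma2\|D\|^2 .$$
By (1), this is at least $1$ whenever $\|Z\|\ge R_0/2$, for a suitable $R_0$. After decreasing $\eta_0$, gradient steps of size at most $3\eta_0$ therefore preserve the ball of radius $R$. Both updates are convex combinations of such steps and points of the ball, since $q_{ii}\ge1/3$. ∎

### B.2 Proof of Lemma 4.10

Here $\lesssim$ hides absolute constants. All maps below are locally Lipschitz. A prime denotes the derivative along a line with direction $H$, which exists almost everywhere on that line. Integrating the derivative bounds gives the required Lipschitz bounds.

**Construction.** Write $X^\circ=\sum_{k\le s}\sigma_kx_kx_k^\top$ with orthonormal $x_k$, and put $E=ZZ^\top-X^\circ$. Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $Z^\top Z$, and define $\tau\ge0$ by $r\tau^2=\sum_{j>s}\lambda_j$. Thus $\sqrt r\,\tau$ is the distance from $Z$ to the matrices of rank at most $s$. Also $\sum_{j>s}\lambda_j^2\le\|E\|^2$ by Eckart–Young. Hence
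$$|\tau'|\le\|H\|/\sqrt r,\qquad\tau^4\le\|E\|^2/r.\tag{7}$$

Fix $k$, and abbreviate $x=x_k$ and $\sigma=\sigma_k$. Put
$$\alpha=\sqrt{\varepsilon\sigma},\quad a=\alpha+\tau,\quad\tilde Z=Z/a,\quad\Pi=(I+\tilde Z^\top\tilde Z)^{-1},\quad T=\Pi/\|\Pi\|,$$
$$\chi=\min\{1,(2-\tau/\alpha)_+\},\qquad u=\chi\operatorname{proj}(Z^\top x/\sqrt\sigma),$$
where $\operatorname{proj}$ is projection onto the unit ball. For $l=1,\dots,r$, define
$$Y_{kl}=\sqrt\sigma\,x(Te_l)^\top-ZTe_lu^\top,\qquad V_k=\sqrt\sigma\,x(T^2u)^\top-\tfrac12\|u\|^2ZT^2,$$
and let $V=\sum_kV_k$. Since $T$ is symmetric and $\|T\|=1$, expansion gives
$$\sum_lY_{kl}Y_{kl}^\top=\sigma xx^\top-V_kZ^\top-ZV_k^\top .$$
Summing over $k$ proves $\Gamma=X^\circ$.

**Lipschitz bounds.** At most $s+r/4\le r/2$ of the $\lambda_j$ exceed $4\tau^2$. Consequently $\|\Pi\|^2\ge r/50$. The matrices $\Pi$, $\tilde Z\Pi$ and $\tilde Z\Pi\tilde Z^\top$ have spectral norm at most $1$ and rank at most $r$, and
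$$a\Pi'=-\Pi(H^\top\tilde Z+\tilde Z^\top H)\Pi+2\tau'\,\Pi\tilde Z^\top\tilde Z\Pi .$$
By (7), both $a\|\Pi'\|$ and $\|Z\Pi'\|$ are at most $4\|H\|$. The quotient rule then yields
$$\|T\|_2\lesssim\frac1{\sqrt r},\quad\|ZT\|_2\lesssim\frac a{\sqrt r},\quad\|ZT\|\lesssim a,\quad\|T'\|\lesssim\frac{\|H\|}{a\sqrt r},\quad\|(ZT)'\|\lesssim\frac{\|H\|}{\sqrt r}.$$

Let $h_k=\sqrt\varepsilon\,\|H^\top x_k\|+\|H\|/\sqrt r$, so that $\sum_kh_k^2\le4\varepsilon\|H\|^2$. We have $\|u\|\le1$ and $\|u'\|\le h_k/\alpha$. Since $u'=0$ when $\tau>2\alpha$, also $a\|u'\|\le3h_k$. Therefore
$$\sum_l\|Y_{kl}'\|^2\lesssim\sigma\|T'\|^2+\|(ZT)'\|^2+a^2\|u'\|^2\lesssim\frac{\|H\|^2}{\varepsilon r}+h_k^2 .$$
Using $\varepsilon r\ge1$, we similarly obtain
$$\begin{aligned}\|V_k'\|&\lesssim\sqrt\sigma\big(\|T'\|\|T\|_2+\|T\|_2^2\|u'\|\big)+\big(a\|u'\|+\|(ZT)'\|\big)\|T\|_2+\|ZT\|_2\|T'\|\\&\lesssim\frac{\|H\|}{r\sqrt\varepsilon}+\frac{h_k}{\sqrt r}.\end{aligned}$$
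As $s=\varepsilon^2r$, summing over $k$ gives $\sum_{k,l}\|Y'_{kl}\|^2\lesssim\varepsilon\|H\|^2$ and $\|V'\|\lesssim\varepsilon^{3/2}\|H\|$.

**The bound on $\Xi$.** With $v=\sqrt\sigma x-Zu$, we have $\Xi_{kl}=v(ZTe_l)^\top+(ZTe_l)v^\top$. Thus $\sum_l\|\Xi_{kl}\|^2\lesssim a^2\|v\|^2$.

Write $u=\chi\omega Z^\top x/\sqrt\sigma$, where $\omega=\min\{1,\sqrt\sigma/\|Z^\top x\|\}$. Then
$$1-\omega\le\big(\|Z^\top x\|^2/\sigma-1\big)_+\le\|Ex\|/\sigma .$$
Since $v=\sqrt\sigma(1-\chi\omega)x-\chi\omega Ex/\sqrt\sigma$, it follows that
$$\|v\|\le\sqrt\sigma(1-\chi)+2\chi\|Ex\|/\sqrt\sigma .$$
If $\chi<1$, then $\alpha<\tau$, so $a^2\sigma\le4\tau^4/\varepsilon$. If $\chi>0$, then $a^2\le9\varepsilon\sigma$. By (7),
$$a^2\|v\|^2\le\frac{8\|E\|^2}{\varepsilon r}+72\varepsilon\|Ex_k\|^2 .$$
The sum over $k$ is at most $80\varepsilon\|E\|^2$. ∎

### B.3 Proof of Lemma 4.11

Take a singular value decomposition $W^\circ=\sum_k\sigma_kx_ky_k^\top$. Put $E=W-W^\circ$, $b_k=B^\top x_k$, and $a_k=Ay_k$. Let $Y_{kl}$ have components
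$$\dot B=\frac{\sigma_kx_ke_l^\top-Be_lb_k^\top}{\sqrt{\sigma_kr}},\qquad\dot A=\frac{\sigma_ke_ly_k^\top-a_ke_l^\top A}{\sqrt{\sigma_kr}} .$$
Then
$$\dot BA+B\dot A=-(\sigma_kr)^{-1/2}\big(Ey_ke_l^\top A+Be_lx_k^\top E\big).$$
By Cauchy–Schwarz, the squared norms sum to at most $2\vartheta\|E\|^2$.

With $\omega=\sum_k\langle a_k,b_k\rangle/(\sigma_kr)$, expansion gives
$$\sum_{k,l}\dot B\dot A=W^\circ-\frac1r\sum_k\big(x_ka_k^\top A+Bb_ky_k^\top\big)+\omega W .$$
Hence $\Gamma_{12}=W^\circ$ if $V$ has components
$$V_B=\frac1r\sum_kx_ka_k^\top-\frac\omega2B,\qquad V_A=\frac1r\sum_kb_ky_k^\top-\frac\omega2A .$$
On the ball, $|\omega|\le\vartheta/2$ and $|\omega'|\le\vartheta\|H\|/R$, so $\|V'\|\le(1/r+\vartheta)\|H\|$. Finally,
$$\sum_{k,l}\|Y'_{kl}\|^2\le\sum_k\frac2{\sigma_kr}\Big(\|H\|^2\big(\|a_k\|^2+\|b_k\|^2\big)+R^2\big(\|a_k'\|^2+\|b_k'\|^2\big)\Big)\le4\vartheta\|H\|^2 .\qquad∎$$

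### B.4 Proof of Theorem 4.6

Put $w_{ij}=q_{ij}/\eta$. We first isolate the step that uses two spare ranks.

**Lemma B.1.** Let $P_i\in\mathbb R^{m\times p}$, where $p\ge m+2$, $\|P_i\|_2^2\le\sigma$ and $\sigma>0$. Let $S_i$ be symmetric, let $x$ be a unit vector, and put $u_i=P_i^\top x$ and $v_i=\sigma x-P_iu_i$. Suppose, for some $0\le\xi<1/(2m+3)$, that
$$(\mathcal L_0\mathbf P)_i=S_iP_i,\qquad\|S_ix-v_i\|\le\xi\|v_i\|,$$
and that, for every $\dot{\mathbf P}$,
$$\mathcal D(\dot{\mathbf P})-\sum_i\langle\dot P_i,S_i\dot P_i\rangle+\frac{1+\xi}2\sum_i\|\dot P_iP_i^\top+P_i\dot P_i^\top\|^2\ge0.\tag{8}$$
Then all $v_i$ vanish and all $u_i$ agree.

*Proof.* Put $\rho=\sum_i\langle S_ix,v_i\rangle\ge(1-\xi)\|\mathbf v\|^2$. The first hypothesis gives
$$\mathcal D(\mathbf u)=\sum_ix^\top S_iP_iu_i=\sigma\sum_ix^\top S_ix-\rho .$$
Let $\mathcal S=\mathcal L_0-\operatorname{diag}(S_i)$, so that $\mathcal S\mathbf P=0$. The symmetric matrix with entries $\langle P_i,\mathcal S_{ij}P_j\rangle$ has zero row sums. Therefore
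$$\sum_{i,j}\langle u_i,u_j\rangle\langle P_i,\mathcal S_{ij}P_j\rangle=\sum_{i<j}w_{ij}\langle P_i,P_j\rangle\|u_i-u_j\|^2\le m\sigma\mathcal D(\mathbf u).$$

Insert $\dot P_i=\sigma xe_l^\top-P_ie_lu_i^\top$ into (8) and sum over $l\le p$. The first two terms contribute at most
$$-p\sigma\big(\mathcal D(\mathbf u)+\rho\big)+2\sigma\mathcal D(\mathbf u)+m\sigma\mathcal D(\mathbf u).$$
Since $\dot P_iP_i^\top+P_i\dot P_i^\top=v_i(P_ie_l)^\top+(P_ie_l)v_i^\top$, the last term contributes
$$(1+\xi)\sum_i\big(\|P_i\|^2\|v_i\|^2+\|P_i^\top v_i\|^2\big)\le(1+\xi)(m+1)\sigma\|\mathbf v\|^2 .$$
Consequently,
$$(p-m-2)\mathcal D(\mathbf u)+\big[p(1-\xi)-(m+1)(1+\xi)\big]\|\mathbf v\|^2\le0 .$$
The bracket is positive, so $\mathbf v=0$. Then $S_ix=0$ and $\mathcal D(\mathbf u)=0$. ∎

**Case (i): structure of critical points.** Consider
$$\psi(Z)=\tfrac12\|Z\|^2+\|W-M\|_*=\max_{\|\Lambda\|_2\le1}\Big\{\tfrac12\langle Z,(I+\widehat\Lambda)Z\rangle-\langle\Lambda,M\rangle\Big\}.$$
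This is a maximum of convex quadratics. Let $\Lambda_i$ be the partial isometry in the polar decomposition of $E_i=W_i-M$. Its quadratic $\psi_i$ satisfies $\psi_i\le\psi$, with equality at $Z_i$.

Put $\Delta_{ij}=Z_j-Z_i$. Stationarity reads $\nabla F_i(Z_i)=\sum_jw_{ij}\Delta_{ij}$. We have $\widehat\Lambda_i\widehat E_i=|\widehat E_i|$, and $\widehat\Lambda_iJ$ is skew-symmetric. Expanding $\psi_i$ around $Z_i$ in the identity $\sum_{i,j}w_{ij}(\psi(Z_j)-\psi(Z_i))=0$ thus gives
$$\begin{aligned}0={}&\sum_{i,j}w_{ij}\big(\psi(Z_j)-\psi_i(Z_j)\big)+\sum_i\Big(\langle Z_i,(\widehat E_i+|\widehat E_i|)Z_i\rangle+\tfrac\gamma2\|D_i\|^2\Big)\\&+\tfrac12\sum_{i,j}w_{ij}\langle\Delta_{ij},(I+\widehat\Lambda_i)\Delta_{ij}\rangle .\end{aligned}$$
Every term is nonnegative, so every term vanishes.

For neighbors, the first sum gives $\langle\Lambda_i,E_j\rangle=\|E_j\|_*$. Thus $\Lambda_i$ has inner product $1$ with each singular dyad of $E_j$, and $\langle\Lambda_i,\Lambda_j\rangle=\|\Lambda_j\|^2$. Exchanging $i$ and $j$ shows that $\Lambda_i=\Lambda_j$. By connectivity, all $\Lambda_i$ agree. Let $m$ be their rank.

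If $m=0$, then all $E_i$ vanish and the third sum gives consensus. Suppose $m\ge1$. Write $\Lambda_i=-U_1U_2^\top$, where $U_1,U_2$ have $m$ orthonormal columns. Then $E_i=-U_1S_iU_2^\top$ with $S_i\succ0$.

The second sum gives $\gamma D_i=0$ and $U_1^\top B_i=U_2^\top A_i^\top=:P_i$. The third shows that the components orthogonal to $U_1,U_2$ do not depend on $i$. Thus
$$B_i=U_1P_i+B_\perp,\qquad A_i=P_i^\top U_2^\top+A_\perp,\qquad(\mathcal L_0\mathbf P)_i=S_iP_i.\tag{9}$$
The blocks of $M=W_i-E_i$ show that $N=P_iP_i^\top+S_i$, $P_iA_\perp$ and $P_iB_\perp^\top$ are independent of $i$. Multiplying the last equation in (9) by $A_\perp$ and $B_\perp^\top$ gives $P_iA_\perp=0$ and $P_iB_\perp^\top=0$. Hence
$$M=U_1NU_2^\top+B_\perp A_\perp,\qquad s=m+\operatorname{rank}(B_\perp A_\perp),$$
and all rows of $P_i$ lie in $\mathcal N=\ker B_\perp\cap\ker A_\perp^\top$.

**Case (i): negative curvature.** Suppose $\ker A_\perp^\top\ne\mathcal N$. Choose a unit vector $z\in\ker A_\perp^\top$ orthogonal to $\mathcal N$. Then $A_i^\top z=0$ and $z^\top D_iz=\|B_\perp z\|^2>0$, so $\gamma=0$. The common direction $\dot B=cU_1e_1z^\top$, $\dot A=c^{-1}ze_1^\top U_2^\top$ has Hessian value
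$$\sum_i\big(-2(S_i)_{11}+c^{-2}\|B_iz\|^2\big).$$
This is negative for large $c$, a contradiction. The same argument applies to $\ker B_\perp$.

Both kernels therefore equal $\mathcal N$, and $\dim\mathcal N=r-s+m\ge m+2$. Vary only the $P_i$ in (9), keeping their rows in $\mathcal N$. The $D_i$ do not change, and up to a constant,
$$\Phi/2=\Psi(\mathbf P):=\tfrac14\sum_i\|P_iP_i^\top-N\|^2+\tfrac12\langle\mathbf P,\mathcal L\mathbf P\rangle .$$
Apply Lemma B.1 with $\xi=0$ and a top eigenpair $(\sigma,x)$ of $N$. Its hypotheses hold because $P_iP_i^\top\prec N$ and $v_i=S_ix$. The conclusion contradicts $S_i\succ0$.

**Case (ii).** By (1), $F_i(Z)=\frac18\|ZZ^\top-2\widehat M\|^2$ up to a constant. Put $P_i=Z_i/\sqrt2$. Then $\Phi/2$ has the form $\Psi$, with $\widehat M$ in place of $N$.

If $\widehat Mz=\nu z$ with $\nu\le0$, stationarity gives, for $y_i=P_i^\top z$,
$$\langle\mathbf y,\mathcal L\mathbf y\rangle+\sum_i\|P_iy_i\|^2-\nu\|\mathbf y\|^2=0 .$$
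Thus $P_iy_i=0$, and $\|y_i\|^2=z^\top P_iy_i=0$. We may restrict to the positive eigenspace of $\widehat M$, which has dimension $s$.

We now induct on $m$, for $N\succ0$ of order $m$ and $P_i\in\mathbb R^{m\times p}$ with $p\ge m+2$. Let $(\sigma,x)$ be a top eigenpair of $N$, and put
$$G_i=N-P_iP_i^\top,\quad\Omega_i=I+\eta G_i,\quad\tilde P_i=\Omega_iP_i,\quad S_i=G_i\Omega_i^{-1}.$$
Stationarity means $\mathbf P=Q\tilde{\mathbf P}$, and so $(\mathcal L_0\tilde{\mathbf P})_i=S_i\tilde P_i$. We check the remaining hypotheses of Lemma B.1 for $\tilde{\mathbf P}$.

Let $h=\max_i\|P_i\|_2$. Since $\tilde P_i=P_i(I-\eta P_i^\top P_i)+\eta NP_i$, for small $\eta$ we have
$$h\le\max_i\|\tilde P_i\|_2\le h+\eta h(\sigma-h^2).$$
Hence $h^2\le\sigma$, and monotonicity of the right side gives $\|\tilde P_i\|_2^2\le\sigma$. Also $\|G_i\|_2\le\sigma$. Direct expansion gives
$$v_i:=\sigma x-\tilde P_i\tilde P_i^\top x=\big[\Omega_i-\eta\sigma I-\eta\Omega_i(N-G_i)\big]G_ix .$$
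Both $v_i$ and $S_ix$ therefore have the form $(I+O(\eta\sigma))G_ix$.

Let $\Omega$ and $\mathcal J$ act clientwise, with $\mathcal J\dot P_i=(\dot P_iP_i^\top+P_i\dot P_i^\top)/\sqrt2$. Second-order optimality says that $Q^{-1}\succeq\Omega-\eta\mathcal J^*\mathcal J$, and the right side is positive definite. Inversion and the Woodbury identity give
$$Q\preceq\Omega^{-1}+\eta\big(1+O(\eta\sigma)\big)\Omega^{-1}\mathcal J^*\mathcal J\Omega^{-1}.$$
Here $(\Omega^{-1}-Q)/\eta=\mathcal L_0-\operatorname{diag}(S_i)$, and
$$\mathcal J\Omega_i^{-1}\dot P_i=\Omega_i^{-1}(\dot P_i\tilde P_i^\top+\tilde P_i\dot P_i^\top)\Omega_i^{-1}/\sqrt2 .$$
This proves (8) for $\tilde{\mathbf P}$, with $\xi=O(\eta\sigma)$. Choose $\eta_1$ so that $\xi<1/(2s+3)$.

Lemma B.1 gives $G_ix=0$ and a common vector $u=P_i^\top x$. Since $P_iu=\sigma x$, the other rows of $P_i$ in an eigenbasis of $N$ are orthogonal to $u$. Varying those rows within $u^\perp$ gives the same problem with dimensions $(m-1,p-1)$. By induction, all $P_i$ agree and $P_iP_i^\top=N$. Thus $Z_iZ_i^\top=\widehat M+|\widehat M|$, whose upper right block is $M$. ∎

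### B.5 Proof of Theorem 4.7

Normalize $f_i(M)=0$. Put $\sigma=\sigma_s(M)$, $E_i=W_i-M$, and
$$\mathcal U=\{Z:\|W-M\|<\sigma\}.$$
Associate with $\mathbf Z$ the closed polygon through $Z_1,\dots,Z_n$. Given $b_0>0$, call $\mathbf Z$ *low* if $\Phi(\mathbf Z)\le b_0/(\eta n)$ and $\max_i\|Z_i\|\le R$.

**Lemma B.2.** Let $\eta\le\eta_0$ and $n\ge C(b_0,\sigma,\mu,R)/\sqrt\eta$.

(a) The polygon of a low tuple has length at most $\sqrt{12b_0}$ and satisfies $\|W-M\|\le3\sigma/4$ throughout. If it is noncontractible in $\mathcal U$, its squared diameter exceeds $\sigma$.

(b) If $\mathbf Z^t$ is low and $\max_i\|Z_i^{t+1}\|\le R$, then $\mathbf Z^{t+1}$ is low, and the two polygons are homotopic in $\mathcal U$.

*Proof.* A low tuple satisfies
$$\|\mathbf E\|^2\le\frac{2b_0}{\mu\eta n},\qquad\sum_i\|Z_{i+1}-Z_i\|^2\le\frac{12b_0}n .$$
The length bound follows. Telescoping $\|E_i\|^2$ around the ring gives
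$$\max_i\|E_i\|^2\le\frac{\|\mathbf E\|^2}n+2R\|\mathbf E\|\sqrt{\frac{12b_0}n}\le\frac{\sigma^2}4$$
when $C$ is large. For convex weights $\lambda_a$,
$$W\Big(\sum_a\lambda_aZ_a\Big)=\sum_a\lambda_aW_a-\tfrac12\sum_{a,b}\lambda_a\lambda_b(B_a-B_b)(A_a-A_b).$$
Thus a set with errors at most $\sigma/2$ and squared diameter at most $\sigma$ has error at most $3\sigma/4$ on its convex hull. Apply this to each edge, and then to the whole polygon, to obtain (a).

For (b), Lemma 4.3(a) shows that $\mathbf Z^{t+1}$ is low and that $\|\mathbf Z^{t+1}-\mathbf Z^t\|^2\le2b_0/n$. Apply the convex-hull bound to $Z_i^t,Z_{i+1}^t,Z_i^{t+1},Z_{i+1}^{t+1}$. Linear interpolation is then a homotopy in $\mathcal U$. ∎

To prove the theorem, take a compact singular value decomposition $M=U_1\Sigma U_2^\top$. Let $O(\theta)$ consist of the first $s$ rows of the rotation by $\theta$ in the last two coordinates of $\mathbb R^r$. Consider the loop
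$$B(\theta)=U_1\Sigma^{1/2}O(\theta),\qquad A(\theta)=O(\theta)^\top\Sigma^{1/2}U_2^\top .$$
On $\mathcal U$, the matrix $U_1^\top B$ has full row rank. The polar factor of $\Sigma^{-1/2}U_1^\top B$ therefore maps $\mathcal U$ continuously to the $s\times r$ matrices with orthonormal rows. That space is $SO(r)$ if $r=s+1$, and the orthogonal group if $r=s$. A full planar rotation is noncontractible in $SO(r)$ for $r\ge2$. Hence our loop is noncontractible in $\mathcal U$.

Sample the loop at $\theta_i=2\pi i/n$. For large $n$, the polygon is homotopic to the loop. All $F_i$ vanish, $\|Z_i\|^2=2\|M\|_*$, and (2) gives $\Phi\le4\pi^2\sigma_1(M)/(\eta n)$. With $b_0=40\sigma_1(M)$, all nearby tuples are low and noncontractible.

By Lemma B.2, these properties persist along every $R$-bounded trajectory. The limit has squared diameter at least $\sigma$, and so $\mathcal D(\mathbf Z)\ge\sigma/(6\eta n)$. Stationarity and $\langle\nabla f_i(W_i),W_i-M\rangle\ge0$ now give
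$$\frac\sigma{6\eta n}\le\langle\mathbf Z,\mathcal L\mathbf Z\rangle=-\sum_i\langle\nabla F_i(Z_i),Z_i\rangle\le-2\Big\langle\sum_i\nabla f_i(W_i),M\Big\rangle .$$
This proves (4). ∎

### B.6 Proof of Theorem 4.8

Take $M=e_1e_3^\top$, $v_\theta=e_3+k(e_1\cos\theta+e_2\sin\theta)$, and
$$f_\theta(W)=\tfrac12\|W-M\|^2+\tfrac12\|(W-M)v_\theta\|^2 .$$
Only the first row $b^\top$ of $B$ ever becomes nonzero. Write $a_j\in\mathbb R^2$ for the columns of $A$. At initialization,
$$-\nabla_bF_\theta=2a_3+k(a_1\cos\theta+a_2\sin\theta).$$
Choose $k$, and a compact set of matrices $A_0$ of probability at least $1-\delta$, so that on this set the ellipse strictly encloses the origin. Below, the positive constants $c,C$ are uniform on this set and independent of $\eta,n,t,\theta$.

**Training without communication.** Let $z^t(\theta)$ be gradient descent on $F_\theta$ from $(0,A_0)$, with residual $E^t$. The terms linear in $\eta$ cancel in the update of $D$, as in [22]. Hence $\|D^{t+1}-D^t\|\le\eta^2\|\nabla F_\theta\|^2$.

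As long as each step decreases $F_\theta$ by at least $\eta\|\nabla F_\theta\|^2/2$, we have $\|D^t-D^0\|\le2\eta f_\theta(0)$ and $\|W^t\|\le C$. Equation (1) then gives $\|z^t\|\le C$. For small $\eta$, induction proves these bounds for all $t$, with $F_\theta$ nonincreasing along each step segment.

The initial gradient is bounded away from zero, and it remains so for $c/\eta$ steps. Afterwards $F_\theta(z^t)\le f_\theta(0)-c$, which forces $\|b^t\|\ge c$. Since $\|\nabla_AF_\theta\|^2\ge2\|b\|^2F_\theta$, we obtain
$$\|E^t\|\le Ce^{-c\eta t}.\tag{10}$$
Thus each isolated client converges to $M$. After the first step, $F_\theta<f_\theta(0)$, so $b\ne0$ on every later segment. The loop $\theta\mapsto b^t(\theta)$ therefore has winding number $\pm1$ for all $t\ge1$.

**Comparison with the network.** On bounded sets, $\nabla^2F_\theta\succeq-C\|E\|I$ and $\|\partial_\theta\nabla F_\theta\|\le C\|E\|$. The Jacobian of a local step thus has norm at most $1+C\eta\|E\|$. By (10), products of these norms along $z^t$ are bounded. Differentiating the recursion once and twice gives
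$$\|\partial_\theta z^t\|\le C,\qquad\|\partial_\theta^2z^t\|\le Ct .$$

Let $\rho_t=\max_i\|Z_i^t-z^t(\theta_i)\|$. Mixing is nonexpansive in this maximum norm, and it changes a sampled curve by one sixth of its second difference. While $\rho_t\le1$,
$$\rho_{t+1}\le\big(1+C\eta(e^{-c\eta t}+\rho_t)\big)\rho_t+C(t+1)/n^2 .$$
Put $t_1=\lceil\log^2n\rceil$. For large $n$, induction gives $\rho_{t_1}\le Ct_1^2/n^2$. With $\eta$ fixed, the network residuals at time $t_1$ are therefore $o(1/n)$, and neighboring factors differ by at most $C/n$. Hence $\Phi(\mathbf Z^{t_1})\le b_0/(\eta n)$, where $b_0$ is independent of $\eta$ and $n$. The $b$-component of the polygon has winding number $\pm1$.

**Boundedness.** Consider a low tuple on this trajectory with that winding number, and put $\ell=\sqrt{12b_0}$. By Lemma B.2(a), $\langle b,a_3\rangle\ge1/4$ on its polygon. Thus $a_3$ also winds around the origin. Both curves have length at most $\ell$, so $\|b\|,\|a_3\|\le\ell$ and $\|b\|\ge1/(4\ell)$.

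Let $a^*$ be the value of a column $a_j$ at any vertex. At some point of the polygon, $b$ points in the direction of $a^*$. There,
$$2\ge\langle b,a_j\rangle\ge\|b\|(\|a^*\|-\ell),$$
so $\|a^*\|\le9\ell$. All factors therefore lie in a ball of radius $R_1$ determined by $b_0$ and $d_2$. Enlarge $R_1$, independently of $\eta$ and $n$, to contain the iterates up to time $t_1$.

Take $R=2R_1$, and take $\eta\le\eta_0$ small enough that one step from the $R_1$-ball stays in the $R$-ball. Lemma B.2(b) preserves lowness and the winding number, and the preceding bound returns the iterate to the $R_1$-ball. By induction, the trajectory is bounded and its polygon remains noncontractible. The last paragraph of Appendix B.5 gives (4). ∎

## Appendix C: Limitations

The results concern limits under full gradients and one local step. They give no rate, and we report no experiments. Except for Remark 4.12, they assume restricted strong convexity at each client, which need not hold for language-model losses.

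For $\gamma=0$, the positive convergence statements and Theorem 4.7 concern bounded trajectories, while Theorem 4.8 proves boundedness. We do not know whether rank $O(\kappa^2s)$ suffices without either balancing or a norm bound. The exact threshold for ATC with $\gamma=0$ also remains open.
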